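# A Short Proof of Multimodularity for Seat Allocation with Two Substitutable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

An airline that sells flexible tickets for two flights has to decide how many requests to accept and where to seat them. The central result of Sayah and Irnich (2013) on this problem is that multimodularity of the terminal function passes to all value functions, whether requests arrive singly or in batches that may be partly accepted. We give a self-contained proof without case analysis. When rejection is treated as a third option on a par with the two flights, multimodularity becomes one symmetric inequality, and its preservation becomes a chain of three inequalities. Monotonicity of the marginal seat values in time is a link of the same chain. For the usual terminal penalty on overbooking, we then derive the four monotone switching curves, the optimal booking limits, and the known complexity bounds. Two statements of the 2013 paper are false as printed: its formula for the flexible booking limit, which we correct, and its remark that subconcavity can be dropped. We give a counterexample to each.

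## 1. Introduction and literature review

A seat sold today cannot be offered to a better-paying customer tomorrow. Airlines therefore compare each fare with the future revenue that the sale would displace. For a *specific product*, which names its flight, this comparison settles the matter. The buyer of a *flexible product* lets the airline pick the flight (Gallego and Phillips, 2004), so the values of seats on different flights become interdependent. Simple booking rules are optimal if these values respond monotonically to further bookings. For two flights, the relevant monotonicity is called multimodularity.

Demand is commonly modeled in one of two ways. In *dynamic* models at most one request arrives per period. In *static* models all requests for a product arrive in one batch. Lautenbacher and Stidham (1999) combined the two into an omnibus model for a single flight. Chen *et al.* (2010) described the optimal dynamic policy for two flights by four monotone switching curves, building on Lin (2008). Sayah and Irnich (2013) proved that multimodularity propagates in both the static and the dynamic two-flight model, and based their policies and algorithms on this theorem. The journal version (Sayah and Irnich, 2019) describes optimal policies by booking paths.

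We know of two routes to the theorem. The first is an induction that distinguishes cases according to the actions taken at neighboring states. This technique is familiar from queueing control (Hajek, 1984; Koole, 2006) and was systematized by Zhuang and Li (2010). In Sayah and Irnich (2013) it leads to $4+4$ cases for a specific request and $9+9$ cases for a flexible one. A separate argument is then needed for monotonicity in time.

The second route is through discrete convex analysis. In two variables, multimodularity in the present sense coincides with M$^\natural$-concavity (see Moriguchi and Murota, 2021, Remark 3.1). Serving a batch is a supremal convolution, and convolution preserves M$^\natural$-concavity (Murota, 2016, Theorem 6.1). This is quick to state, but the difficulty then lies in the convolution theorem.

Our proof needs neither the cases nor a preservation theorem. Several of its ingredients are borrowed:

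- Counting the zero vector as an extra unit vector is customary in discrete convex analysis (Murota and Shioura, 1999). The resulting symmetric conditions are the rhombus inequalities of Knutson and Tao (1999).
- Using the optimal action of one state at another state is standard in the queueing literature cited above.
- Splitting a batch into single requests is due to Sayah and Irnich (2013).
- The seat-by-seat rule of Section 4 is the booking-path idea of Sayah and Irnich (2019). We justify it by an exchange step of the kind used for greedy algorithms.

What we add is Lemma 2. The symmetry lets us name the options so that a single chain of inequalities covers all product types, all structural properties, and all optimal actions.

The propagation theorem is obtained at full strength. Two further statements of Sayah and Irnich (2013), the booking limit in their Theorem 2 and their Remark 1, cannot be proved because they are false. Our counterexamples concern that discussion paper only. We have not compared the full text of the journal version, whose abstract does list subconcavity among the properties used, and we claim no priority for the corrections.

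Section 2 states the model, and Section 3 contains the entire proof of the propagation theorem. Policies follow in Section 4 and running times in Section 5. Section 6 concludes.

## 2. Problem formulation

There are two legs with capacities $c=(c_1,c_2)$, and $C=\max\{c_1,c_2\}$. The state $x\in\mathcal X=\mathbb Z_{\ge0}^2$ counts the bookings on each leg. We write $e_1,e_2$ for the unit vectors and $\|u\|=u_1+u_2$.

A product $q\in\mathcal J$ can be served by the legs in a nonempty set $\mathcal I_q\subseteq\{1,2\}$, and it earns $r_q^i$ on leg $i$. It is specific if $|\mathcal I_q|=1$ and flexible otherwise. Each of the three types has $f$ fare classes.

Periods are counted down from $\tau$ to $1$. In period $t$, a batch of $d\ge0$ requests for product $q$ arrives with probability $p_{qdt}$, where $\sum_{q,d}p_{qdt}=1$. Any part of the batch may be accepted, and accepted requests are assigned at once. The feasible decisions are therefore

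$$\mathcal U(q,d)=\{u\in\mathbb Z^2_{\ge0}:\ \|u\|\le d,\ u_i=0\text{ for }i\notin\mathcal I_q\}.$$

The value functions of the omnibus model satisfy

$$V_t(x)=\sum_{q\in\mathcal J}\sum_{d=0}^\infty p_{qdt}\max_{u\in\mathcal U(q,d)}\{r_q^\top u+V_{t-1}(x+u)\}.\tag{1}$$

The dynamic model has $p_{qdt}=0$ for $d\ge2$. The static model has $\tau=3f$ periods, one for each product, in any order.

The usual terminal function is

$$V_0(x)=\bar r\sum_{i=1}^2\min\{0,c_i-x_i\},\tag{2}$$

where the penalty $\bar r>0$ exceeds every fare. Under (2), induction shows that every maximum in (1) lies between $V_0(x)$ and $\bar r\sum_i(c_i-x_i)$, so the series converge. Section 3 allows any real-valued terminal function for which they converge.

## 3. Structural properties

For $W:\mathcal X\to\mathbb R$, let $\Delta_iW(x)=W(x)-W(x+e_i)$ be the marginal value of a seat on leg $i$.

**Definition 1.** *The function $W$ is called*

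(i) *(componentwise) concave if $\Delta_iW(x)\le\Delta_iW(x+e_i)$,*

(ii) *submodular if $\Delta_iW(x)\le\Delta_iW(x+e_j)$,*

(iii) *subconcave if $\Delta_iW(x+e_j)\le\Delta_iW(x+e_i)$,*

*in each case for all $x$ and $\{i,j\}=\{1,2\}$. It is multimodular if it satisfies (ii) and (iii), and hence also (i).*

We regard rejection as option $0$ and the legs as options $1$ and $2$, and we put $e_0=0$. The *advantage* of option $i$ over option $j$ is

$$\Delta_{ij}W(x)=W(x+e_i)-W(x+e_j),\qquad i,j\in\{0,1,2\}.$$

Thus $\Delta_{0j}=\Delta_j$ and $\Delta_{ji}=-\Delta_{ij}$. Multimodularity says that the advantage of an option is smallest just after that option has been used:

$$\Delta_{ij}W(x+e_i)\le\Delta_{ij}W(x+e_k)\qquad\text{for all }x.\tag{3}$$

**Lemma 1.** *Inequality (3) is symmetric in $j$ and $k$. A function $W$ is multimodular if and only if (3) holds for all distinct options $i,j,k$. In that case (3) holds for all options $i,j,k$.*

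*Proof.* Written out, (3) reads

$$W(x+2e_i)+W(x+e_j+e_k)\le W(x+e_i+e_j)+W(x+e_i+e_k),$$

which is symmetric in $j$ and $k$. For distinct options, this is submodularity when $i=0$ and subconcavity when $i\in\{1,2\}$.

If $i\in\{j,k\}$, the two sides are equal. If $j=k\ne i$, let $h$ be the third option. Then (3) for $(i,j,h)$ and for $(j,i,h)$ gives $\Delta_{ij}W(x+e_i)\le\Delta_{ij}W(x+e_h)\le\Delta_{ij}W(x+e_j)$. □

### 3.1. Multimodularity under single requests

With $r_q^0=0$, one request for product $q$ is described by the operator

$$T_qW(x)=\max_{a\in\mathcal I_q\cup\{0\}}\{r_q^a+W(x+e_a)\}.$$

**Lemma 2.** *If $W$ is multimodular, then so is $T_qW$, and $\Delta_jW\le\Delta_jT_qW$ for $j=1,2$.*

*Proof.* Write $T=T_q$. For any state $y$ and options $i,j$, let $a$ attain the maximum in $TW(y+e_i)$ and let $b$ attain it in $TW(y+e_j)$. If we use $b$ at both states, or $a$ at both states, the fare cancels and we obtain

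$$\Delta_{ij}W(y+e_b)\le\Delta_{ij}TW(y)\le\Delta_{ij}W(y+e_a).\tag{4}$$

Whatever $b$ is, (3) and the left half of (4) give

$$\Delta_{ij}W(y+e_i)\le\Delta_{ij}TW(y).\tag{5}$$

For $i=0$ this is the second claim.

Now fix $x$ and $i$, and let $a$ attain the maximum in $TW(x+2e_i)$. We have to prove (3) for $TW$, where $j$ and $k$ are the two options other than $i$. Since (3) is symmetric in $j$ and $k$, *we may name them so that $j\ne a$*. Then $a\in\{i,k\}$, and

$$\Delta_{ij}TW(x+e_i)\ \le\ \Delta_{ij}W(x+e_i+e_a)\ \le\ \Delta_{ij}W(x+e_i+e_k)\ \le\ \Delta_{ij}TW(x+e_k).$$

The first step is (4) at $y=x+e_i$. The second is (3) at $x+e_i$, or an equality. The third is (5) at $y=x+e_k$. □

### 3.2. Multimodularity under batch requests

The decisions in $\mathcal U(q,d)$ are exactly the sums of $d$ vectors $e_a$ with $a\in\mathcal I_q\cup\{0\}$. Writing $T_q^d$ for the $d$-fold iterate of $T_q$, we therefore have

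$$\max_{u\in\mathcal U(q,d)}\{r_q^\top u+W(x+u)\}=T_q^dW(x).\tag{6}$$

The main theorem follows. It comprises Lemmata 3, 8, and 12 of Sayah and Irnich (2013).

**Theorem 1.** *In the omnibus model (1), and in particular in the static and dynamic models, let $V_0$ be multimodular. Then every $V_t$ is concave, submodular, and subconcave, and*

$$\Delta_iV_{t-1}(x)\le\Delta_iV_t(x)\qquad\text{for all }x\in\mathcal X,\ i\in\{1,2\},\ 1\le t\le\tau.$$

*The hypothesis holds for the terminal function (2).*

*Proof.* By (6), $V_t=\sum_{q,d}p_{qdt}\,T_q^dV_{t-1}$. Suppose that $V_{t-1}$ is multimodular. By Lemma 2, applied $d$ times, each $T_q^dV_{t-1}$ is multimodular and satisfies $\Delta_iV_{t-1}\le\Delta_iT_q^dV_{t-1}$. Both properties are linear inequalities and survive averaging, which completes the induction.

Under (2), $\Delta_iV_0(x)$ is a nondecreasing function of $x_i$ alone, so $V_0$ is multimodular. □

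*Remark 1.* The argument applies word for word with $\mathbb Z^2$ in place of $\mathcal X$.

## 4. Optimal acceptance and assignment

From now on the terminal function is (2), except in Example 2. Theorem 1 shows that a booking on a full leg never pays:

$$\Delta_iV_t(x)\ge\Delta_iV_0(x)=\bar r>r_q^i\qquad\text{if }x_i\ge c_i.\tag{7}$$

### 4.1. Four monotone switching curves

For $1\le t\le\tau+1$, call $r_q^i-\Delta_iV_{t-1}(x)$ the *margin* of leg $i$ at $x$. Define the best margin and the *rejection region* by

$$m_{qt}(x)=\max_{i\in\mathcal I_q}\{r_q^i-\Delta_iV_{t-1}(x)\},\qquad \mathcal B_{qt}=\{x\in\mathcal X:m_{qt}(x)\le0\}.$$

For $i\in\mathcal I_q$, the *switching curve* is the following function of the booking level on the other leg:

$$S^i_{qt}(x_{3-i})=\min\big(\{x_i:(x_1,x_2)\in\mathcal B_{qt}\}\cup\{c_i\}\big).$$

Each specific type has one curve and the flexible type has two. These are the four curves per fare class of Sayah and Irnich (2013), with the time index shifted by one.

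**Lemma 3.** *The region $\mathcal B_{qt}$ is upward closed and grows with $t$. Among products of one type, it shrinks as the fares rise. Consequently, each switching curve is nonincreasing in its argument and in $t$, and the curves are nested by fare class. Moreover,*

$$x\notin\mathcal B_{qt}\iff x_i<S^i_{qt}(x_{3-i})\text{ for some }i\in\mathcal I_q.\tag{8}$$

*The inequality on the right holds for every $i\in\mathcal I_q$ with a positive margin at $x$.*

*Proof.* By Theorem 1, $m_{qt}(x)$ is nonincreasing in $x_1$, $x_2$, and $t$. It is clearly nondecreasing in the fares. This gives the monotonicity claims.

If $x\in\mathcal B_{qt}$, then $S^i_{qt}(x_{3-i})\le x_i$ by definition. Otherwise some leg $i\in\mathcal I_q$ has a positive margin. Any such leg has $x_i<c_i$ by (7), and upward closedness then gives $x_i<S^i_{qt}(x_{3-i})$. □

### 4.2. Serving specific and flexible requests

Fix $q$, $t$, and the current state $x$. Booking exactly $n$ requests leads to one of the states in

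$$L_n=\{x+u:\ u\in\mathcal U(q,n),\ \|u\|=n\}.$$

We define the *booking limit* as the distance to the rejection region,

$$\ell_{qt}(x)=\min\{n\ge0:L_n\cap\mathcal B_{qt}\ne\emptyset\}.\tag{9}$$

It is finite by (7) and nested by fare class by Lemma 3. For a specific product on leg $i$, (8) gives the familiar formula

$$\ell_{qt}(x)=\big(S^i_{qt}(x_{3-i})-x_i\big)^+.$$

Let $g(y)=r_q^\top(y-x)+V_{t-1}(y)$ be the value of moving to $y$, and put $M_n=\max_{y\in L_n}g(y)$. The margin of leg $i$ at $y$ equals $g(y+e_i)-g(y)$.

**Lemma 4.** *For every $y\in L_n$ we have $M_{n+1}-M_n\le m_{qt}(y)$, with equality if $g(y)=M_n$.*

*Proof.* Let $z\in L_{n+1}$ attain $M_{n+1}$, and choose a leg $i$ with $z_i>y_i$. Then $i\in\mathcal I_q$ and $z-e_i\in L_n$. Also $z-e_i=y+s(e_i-e_{3-i})$ for some integer $s\ge0$. Subconcavity, applied $s$ times, gives $\Delta_iV_{t-1}(y)\le\Delta_iV_{t-1}(z-e_i)$. Hence

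$$M_{n+1}-M_n\le g(z)-g(z-e_i)\le g(y+e_i)-g(y)\le m_{qt}(y).$$

If $g(y)=M_n$, then $M_n+m_{qt}(y)$ is a value of $g$ on $L_{n+1}$, which gives the reverse inequality. □

The *booking path* starts at $y^0=x$ and continues with $y^{n+1}=y^n+e_i$, where $i\in\mathcal I_q$ is any leg of largest margin at $y^n$.

**Theorem 2.** *In model (1)–(2), let $d$ requests for a specific or flexible product $q$ arrive in period $t$ at state $x$. Put $n^*=\min\{d,\ell_{qt}(x)\}$.*

(i) *It is optimal to accept exactly $n^*$ requests, and it is not optimal to accept fewer.*

(ii) *Moving to $y^{n^*}$ is optimal. This state is reached by following the booking path until the batch is exhausted or the curve test (8) fails.*

(iii) *If an optimal decision accepts $n^*$ requests and leads to $z$, then $z_i\le S^i_{qt}(z_{3-i})\le c_i$ for every leg $i$ that it uses.*

*Proof.* By Lemma 4, $M_{n+1}-M_n=\min_{y\in L_n}m_{qt}(y)$. This is positive exactly when $L_n$ misses $\mathcal B_{qt}$. Since $\mathcal B_{qt}$ is upward closed, that happens exactly when $n<\ell_{qt}(x)$. This proves (i).

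By Lemma 4 and induction, $g(y^n)=M_n$ and $m_{qt}(y^n)=M_{n+1}-M_n$ for all $n$. In particular, the path first enters $\mathcal B_{qt}$ at step $\ell_{qt}(x)$. This proves (ii).

In (iii), we have $g(z)=M_{n^*}>M_{n^*-1}\ge g(z-e_i)$. So leg $i$ has a positive margin at $z-e_i$, and Lemma 3 applies. □

For specific products, this gives Theorem 1 of Sayah and Irnich (2013). For flexible products, they work with the region

$$\mathcal R_{qt}=\{y\in\mathcal X:\ y\le c,\ \text{and }y_1\le S^1_{qt}(y_2)\text{ or }y_2\le S^2_{qt}(y_1)\}.$$

By Lemma 3, it grows as departure approaches. By Theorem 2(iii), optimal bookings of $q$ never lead out of it, provided ties are resolved in favor of rejection. Together with Lemma 3, this gives their Lemma 10 and Theorem 3, where the tie-breaking rule is implicit.

Their Theorem 2, however, takes the flexible booking limit to be $\max\{\|y-x\|:y\in\mathcal R_{qt},\ y\ge x\}$. This can exceed the correct limit (9).

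**Example 1.** Consider the static model with $c=(2,2)$, $\bar r=3$, and $f=1$. In period 3, three flexible requests arrive, each paying 1 on either leg. Periods 2 and 1 each bring one certain request at fare 2, for leg 2 and leg 1, respectively.

Then $\Delta_iV_2(x)$ equals $0,2,3$ for $x_i=0,1,2$. For the flexible product $q$ we get $\mathcal B_{q3}=\{y:y\ge(1,1)\}$, so (9) gives $\ell_{q3}(0)=2$. Accepting two requests earns $2+4=6$ in total.

On the other hand, $S^1_{q3}(2)=S^2_{q3}(2)=1$, so $\mathcal R_{q3}$ contains $(2,1)$ but not $(2,2)$. The maximum formula therefore accepts three requests, which earns at most $3+2=5$.

The same instance shows that ties matter. With four flexible requests at fare 2, the region $\mathcal R_{q3}$ is unchanged, but moving to $(2,2)$ is among the optimal decisions.

Remark 1 of Sayah and Irnich (2013) asserts that concavity and submodularity of $V_0$ propagate without subconcavity. The next example refutes this. It also shows that booking limits need not be optimal under the weaker hypothesis.

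**Example 2.** Let $V_0(x)=-5x_1(x_1+x_2)$. Then $\Delta_1V_0(x)=5(2x_1+x_2+1)$ and $\Delta_2V_0(x)=5x_1$, so $V_0$ is concave and submodular.

If period 1 brings one certain request for leg 1 at fare 10, then $V_1(0,x_2)=\max\{0,5-5x_2\}$. Its values at $x_2=0,1,2$ are $5,0,0$, so $V_1$ is not concave.

If instead period 1 brings flexible requests with fares $(10,2)$ at $x=0$, then $(M_0,M_1,M_2,M_3)=(0,5,4,6)$. An optimal policy must accept one request out of two, but three out of three. No rule of the form $\min\{d,\ell\}$ does this.

## 5. Computational effort

Let $P_{qnt}=\sum_{d>n}p_{qdt}$, and let $y_q^0,y_q^1,\dots$ be the booking path of product $q$ from $x$ in period $t$. Summing the increments $M_{n+1}-M_n$ along the path turns (1) into

$$V_t(x)=V_{t-1}(x)+\sum_{q\in\mathcal J}\ \sum_{n=0}^{\ell_{qt}(x)-1}P_{qnt}\,m_{qt}(y_q^n).\tag{10}$$

**Theorem 3.** *Under (2), the values $V_t(x)$ for $0\le x\le c$, together with the switching curves on this box for the products that can arrive in each period, can be computed with*

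(i) *$\mathcal O(\tau fC^2)$ arithmetic operations in the dynamic model,*

(ii) *$\mathcal O(fC^3)$ arithmetic operations in the static model.*

*Given the curves, a booking limit $\ell_{qt}(x)$ with $x\le c$ can be found with $\mathcal O(C)$ operations.*

*Proof.* By Theorem 2, a booking path from $x\le c$ stays in the box up to its entry into $\mathcal B_{qt}$, so it takes at most $2C$ steps. By (7), full legs can be ignored. Each step therefore takes constant time and uses only values of $V_{t-1}$ in the box.

In the dynamic model, only the terms with $n=0$ occur in (10). Each of the $\mathcal O(\tau C^2)$ pairs $(t,x)$ thus costs $\mathcal O(f)$. In the static model, only one product occurs per period, and for it $P_{qnt}=1-\sum_{d\le n}p_{qdt}$. Each of the $\mathcal O(fC^2)$ pairs thus costs $\mathcal O(C)$. One scan of the box per period and arriving product yields the curves within the same bounds.

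Specific booking limits are read off the curves directly. For a flexible product, some nearest state $y\ge x$ of $\mathcal B_{qt}$ lies in the box, namely the one on the booking path. In each row $y_2\in\{x_2,\dots,c_2\}$ the only candidate is $(\max\{x_1,S^1_{qt}(y_2)\},y_2)$, and (8) tests it in constant time. □

## 6. Conclusions

With two flights, every request has at most three possible outcomes, and multimodularity treats the three symmetrically. Once this symmetry is built into the notation, one chain of inequalities replaces the case analysis and also gives monotonicity in time. Batches only require iterating the single-request operator.

Under the usual overbooking penalty, specific and flexible products follow the same rule: the booking limit is the distance to the rejection region. Example 2 shows that subconcavity cannot simply be omitted, either from the propagation theorem or from the derivation of this rule.
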